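\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Multiplicative equilibria in nonnegative games,\\ on the simplex and on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiplicative $\eps$-equilibrium, each player obtains at least a $1-\eps$ fraction of her best-response payoff. We first show that every $n\times n$ bimatrix game with nonnegative payoffs has such an equilibrium with supports of size $O(\eps^{-3}\log n)$. The bound is optimal up to a constant factor when $\eps\le 10^{-4}$ and $n\ge\eps^{-8}$. It gives a quasi-polynomial approximation scheme and answers a question of Babichenko, Papadimitriou and Rubinstein. We then turn to the unit-sphere games of Tang and Zhang, in cases where Perron--Frobenius theory does not apply. For fixed $\eps,\delta>0$, we find a multiplicative $\eps$-equilibrium in time $\exp(O(n^\delta))$ in two classes. The first consists of nonnegative two-player games on the $\ell_p$-sphere, where $p/(p-1)$ is a fixed integer at least $3$. The second consists of Euclidean unit-sphere games with a fixed number $m\ge3$ of players, whose payoff tensors are completely positive and given in factored form. Both algorithms rest on a covering theorem for the image of a unit ball under a nonnegative matrix.
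\end{abstract}

\section{Introduction}

We begin with two resource allocation games.

\begin{example}
\label{ex:1}
{\em Complementary products.} A device maker and a software firm each divide a unit budget among $n$ product lines. A line with budget $r$ reaches quality $r^{2/3}$. Each firm earns a nonnegative amount from every pair of a device and a program, in proportion to the product of their qualities.
\end{example}

\begin{example}
\label{ex:2}
{\em Joint inspections.} Three agencies each divide a unit of staff among $n$ posts. Staff $r$ at post $i$ gives coverage $c_{ji}\sqrt r$ to site $j$. The protection of a site is the product of the three agencies' total coverages, and each agency has its own nonnegative values for the sites.
\end{example}

With exponent $1/2$ in place of $2/3$, Example~\ref{ex:1} is a two-player unit-sphere game. Tang and Zhang~\cite{TZ} showed that such a game with positive payoffs has a unique Nash equilibrium (NE), and that Cournot adjustment finds it quickly. Their argument uses the linearity of best responses. In both examples above, best responses are quadratic. With exponent $1$, Example~\ref{ex:1} is a standard bimatrix game, for which their method gives an equilibrium up to a multiplicative factor $O(\sqrt n)$.

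We ask how much nonnegativity still helps in these cases. For standard games, we bring the factor arbitrarily close to $1$ in quasi-polynomial time, and we determine the support size that this requires (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For the exponents $2/3,3/4,4/5,\dots$, and for multiplayer games of the form in Example~\ref{ex:2}, we reach any fixed factor in time $\exp(O(n^\delta))$ for every fixed $\delta>0$ (Theorems~\ref{thm:two} and~\ref{thm:multi}). The main tool is Theorem~\ref{thm:cover}. It shows that in these games a player can face only $\exp(O(n^\delta))$ essentially different payoff vectors, although a net of her opponents' strategies has size $\exp(\Omega(n))$.

\section{Nonnegative sphere games}

For $a\in[2,\infty]$, write $a'=a/(a-1)$, with $\infty'=1$. Products, powers and inequalities of vectors are taken entrywise. Logarithms are natural unless a base is shown.

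\begin{definition}
In an $m$-player {\em nonnegative sphere game of order $a$}, each player $k$ chooses $x_k\in\mathbb{R}^n$ with $x_k\ge0$ and $\|x_k\|_{a'}=1$. Her utility $u_k(x_1,\dots,x_m)$ is a nonzero multilinear form with nonnegative coefficients.
\end{definition}

Order $2$ includes the positive unit-sphere games (PUSGs) of~\cite{TZ}. Order $\infty$ gives standard games with mixed strategies, and Example~\ref{ex:1} has order $3$. For two players we write the utilities as $x^TAy$ and $y^TBx$.

Write $u_k(x)=\langle x_k,g_k(x)\rangle$, where the {\em payoff vector} $g_k(x)$ does not depend on $x_k$. By H\"older's inequality, a best response earns $\|g_k(x)\|_a$.

\begin{definition}
A profile $x$ is a {\em multiplicative $\eps$-NE} if $u_k(x)\ge(1-\eps)\|g_k(x)\|_a$ for all $k$.
\end{definition}

This is also called a {\em relative} $\eps$-NE. Let $U_k$ be the largest value of $u_k$ over all profiles. An additive guarantee allows an error of $\eps U_k$, which says nothing when equilibrium payoffs are far below $U_k$. Our first lemma removes this difficulty. It uses a perturbed game in the manner of Selten~\cite{Sel}, with trembles directed at the profiles that attain the values $U_k$. Let $\mathcal{B}=\{x\ge0:\|x\|_{a'}\le1\}$.

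\begin{lemma}
\label{lem:seed}
For every nonnegative sphere game and every $\gamma\in(0,1)$, there is an $x\in\mathcal{B}^m$ such that, for all $k$,
$$
u_k(x)\ge(1-\gamma)\|g_k(x)\|_a
\quad\text{and}\quad
\|g_k(x)\|_a\ge(\gamma/m)^{m-1}U_k .
$$
\end{lemma}
\begin{proof}
Let $s^k$ be a profile attaining $U_k$, and let $s=\frac1m\sum_k s^k$. Restrict each player $l$ to the compact convex set $\gamma s_l+(1-\gamma)\mathcal{B}\subseteq\mathcal{B}$. Utilities are continuous and linear in a player's own strategy, so Kakutani's theorem gives an NE $x$ of the restricted game. Since $g_k(x)\ge0$, player $k$ can earn at least $(1-\gamma)\|g_k(x)\|_a$ in that game. Moreover $x_l\ge(\gamma/m)s^k_l$ for all $l$, so $g_k(x)\ge(\gamma/m)^{m-1}g_k(s^k)$. Finally, $\|g_k(s^k)\|_a=U_k$.
\end{proof}

Running times count arithmetic operations. Roots, eigenvectors and solutions of convex programs are needed only to inverse-polynomial accuracy.

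\section{Multiplicative equilibria in standard games}

Additive $\eps$-equilibria with supports of size $O(\eps^{-2}\log n)$ always exist~\cite{Alt,LMM}. For multiplicative equilibria of nonnegative games, Feder, Nazerzadeh and Saberi~\cite{FNS} reach $\eps=1/2$ in polynomial time. Nearby problems are hard for constant $\eps$. The {\em well-supported} version, in which every action played must be nearly optimal, is PPAD-complete for signed payoffs~\cite{Das} and for nonnegative payoffs~\cite{Rub18,DFHM}.

Babichenko, Papadimitriou and Rubinstein~\cite[Section 4]{BPR} proved that our version is PPAD-complete, under their PCP conjecture, when one player has nonnegative payoffs and the other has nonpositive payoffs. They left open the case in which both are nonnegative, and noted that no such game was known to need more than logarithmic support. We show that none does.

\subsection{Existence of equilibria with small supports}

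\begin{theorem}
\label{thm:upper}
For $\eps\in(0,1)$ and $n\ge2$, every $n\times n$ bimatrix game with nonnegative payoffs has a multiplicative $\eps$-NE with supports of size $O(\eps^{-3}\log n)$. One can be found in time $n^{O(\eps^{-3}\log n)}$.
\end{theorem}
\begin{proof}
We combine the trembles of Lemma~\ref{lem:seed} with the sampling argument of~\cite{LMM}. If $A$ or $B$ is zero, there is a pure NE. Otherwise scale both matrices to have largest entry $1$. Let column $c$ of $A$ and column $r$ of $B$ contain an entry $1$, and put $\gamma=\eps/3$. For distributions $x',y'$, set
$$
x=\gamma e_r+(1-\gamma)x',\qquad y=\gamma e_c+(1-\gamma)y' .
$$
Choose $(x',y')$ to be an NE of the finite game with utilities $x'^TAy$ and $y'^TBx$. Then $V=\|Ay\|_\infty\ge\gamma$, and $(Ay)_i=V$ for every $i$ in the support of $x'$.

Form $\hat x,\hat y$ by replacing each of $x',y'$ with the empirical distribution of $k=\lceil3\gamma^{-3}\log(5n)\rceil$ independent samples. For $j\sim y'$, the variable $(1-\gamma)A_{ij}$ lies in $[0,1]$ and has mean at most $V$. By Bernstein's inequality,
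$$
\Prob\big(|(A\hat y)_i-(Ay)_i|>\gamma V\big)\le2e^{-k\gamma^2V/3}\le\frac{2}{5n}.
$$
The same holds for player 2, so some outcome avoids all $2n$ bad events. For that outcome,
$$
\hat x^TA\hat y\ge(1-\gamma)^2V\ge(1-3\gamma)(1+\gamma)V\ge(1-\eps)\|A\hat y\|_\infty ,
$$
and likewise for player 2. The algorithm tests all $n^{2k}$ pairs of samples.
\end{proof}

Hence the problem is not PPAD-hard for constant $\eps$, unless PPAD has quasi-polynomial algorithms. In the other direction, a multiplicative $\eps$-NE of a game with payoffs in $[0,1]$ is also an additive one. For some constant $\eps$, finding the latter takes time $n^{\log^{1-o(1)}n}$ under the exponential time hypothesis for PPAD~\cite{Rub16}. Under that hypothesis, our dependence on $n$ is essentially optimal.

\subsection{Optimality of the support size}

We next show that the exponent $3$ is necessary.\footnote{A multiplicative upper bound of $O(\eps^{-2}\log n)$ is attributed to~\cite{FNS} in~\cite{BGR}. By Theorem~\ref{thm:lower}, no such bound holds for all nonnegative games under the present definition.} A cyclic imitation game, similar to the one in~\cite{Rub18}, forces the players to use $\Omega(1/\eps)$ blocks of actions. Within each block, a random test in the spirit of~\cite{Alt,KY} forces $\Omega(\eps^{-2}\log n)$ actions. The following lemma supplies the test.

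\begin{lemma}
\label{lem:test}
Let $\eps\le10^{-4}$, let $k\ge1$ be an integer, and put $R=\lceil12k/\eps^2\rceil$ and $s=\lfloor10^{-6}k/\eps^2\rfloor$. There is a set $\mathcal{Z}\subseteq\{\pm1\}^R$, closed under negation and of size at most $18^k\eps^{-3}/2$, such that
\begin{itemize}
\item $|\sum_r z_r|\le\eps R$ for all $z\in\mathcal{Z}$;
\item every distribution $x$ on at most $s$ coordinates has $\langle x,z\rangle\le-100\eps$ for some $z\in\mathcal{Z}$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix such an $x$, let $z$ be uniform in $\{\pm1\}^R$, and let $S=\langle x,z\rangle$. By convexity and symmetry, $\E S^{2k}$ is smallest when $x$ is uniform on $s$ coordinates. Since $s\ge2k$, counting the terms with $k$ distinct indices, each appearing twice, gives
$$
\E S^{2k}\ge s^{-2k}\,k!\,(s/2)^k\ge\Big(\frac{k}{6s}\Big)^k\ge(400\eps)^{2k}.
$$
The hypercontractive inequality for Rademacher sums~\cite{OD} gives $\|S\|_{4k}\le\sqrt3\,\|S\|_{2k}$. By the Paley--Zygmund inequality for $S^{2k}$ and by symmetry, $\Prob(S\le-200\eps)\ge9^{-k}/4$. By Hoeffding's inequality, $z$ violates the first condition with probability at most $2e^{-6k}\le9^{-k}/8$.

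The distributions in question have an $\eps$-net in $\ell_1$, drawn from among them, of size at most $(3/\eps)^R$. Draw $\lfloor8\cdot9^kR\log(3/\eps)\rfloor+1$ independent vectors $z$. With positive probability, every net point has $S\le-200\eps$ for some drawn vector that meets the first condition. Let $\mathcal{Z}$ consist of the drawn vectors that meet this condition, together with their negatives. Its size is at most $17\cdot9^kR\log(3/\eps)\le18^k\eps^{-3}/2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For $\eps\le10^{-4}$ and $n\ge\eps^{-8}$, there is an $n\times n$ bimatrix game with nonnegative payoffs in which player 1 uses $\Omega(\eps^{-3}\log n)$ actions in every multiplicative $\eps$-NE.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:test} with $k=\lfloor\frac12\log_{18}n\rfloor$, and take $\lceil1/\eps\rceil$ blocks, indexed cyclically. Player 1 picks a block $i$ and $r\in[R]$. Player 2 picks a block $j$ and $z\in\mathcal{Z}$. Their payoffs are
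$$
(2+z_r)\mathbf{1}[j=i]\qquad\text{and}\qquad(1-z_r)\mathbf{1}[j=i]+4\cdot\mathbf{1}[j=i+1].
$$
Each player has at most $18^k\eps^{-4}\le n$ actions, and we duplicate actions to reach $n$.

Consider a multiplicative $\eps$-NE, with utilities $u_1,u_2$ and best-response values $V_1,V_2$. Let $x_i,y_i$ be the total probabilities of block $i$, and let $w_i=4x_{i-1}+x_i$. Let $X,Y,W$ be the largest entries of $x,y,w$. Player 1 can play uniformly within a block, and player 2 can mix $z$ and $-z$ equally. Therefore
$$
(2-\eps)Y\le V_1\le3Y,\qquad 4X\le W\le V_2\le6X,\qquad W\le5X .
$$
Since $u_1\le3\langle x,y\rangle$ and $u_2\le6Y$, it follows that $\langle x,y\rangle\ge Y/3$ and $X\le2Y$.

We first bound $X$. We have $u_1+u_2=2\langle x,y\rangle+\langle y,w\rangle$, so adding the two equilibrium conditions gives
\begin{equation}
\label{eq:blocks}
\sum_i\big[\,2x_i(Y-y_i)+y_i(W-w_i)\,\big]\le3\eps Y+\eps W\le13\eps Y .
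\end{equation}
If $x_i\ge X/2$ for all $i$, then $X\le2\eps$. Otherwise some $i$ has $x_{i-1}<X/2\le x_i$. Then $w_i\le3X\le W-X$, so the $i$th term of \eqref{eq:blocks} is at least $XY$. All terms are nonnegative. In either case, $X\le13\eps$.

Next we look inside the blocks. Let $x^i$ be player 1's conditional distribution in block $i$, and let $t_i=-\min_{z\in\mathcal{Z}}\langle x^i,z\rangle\ge0$. Let $\zeta_i$ be the expectation of $z_r$ given that both players choose block $i$. By switching to the uniform distribution within every block, player 1 gains at least $\sum_ix_iy_i(-\eps-\zeta_i)$. By switching to the best $z$ within every block, player 2 gains $\sum_ix_iy_i(\zeta_i+t_i)$. The gains add up to at most $\eps(V_1+V_2)\le15\eps Y$. Hence
$$
\sum_ix_iy_it_i\le46\eps\langle x,y\rangle .
$$
The distribution $x_iy_i/\langle x,y\rangle$ thus puts mass at least $1/2$ on blocks with $t_i\le92\eps$. It puts mass at most $3X\le39\eps$ on each block, so there are at least $1/(78\eps)$ such blocks. By Lemma~\ref{lem:test}, player 1 uses more than $s$ actions in each of them, and so at least $10^{-8}k/\eps^3$ in total.
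\end{proof}

\section{Covering payoff vectors via decoupled Cournot adjustments}
\label{sec:cover}

Sampling alone does not carry Theorem~\ref{thm:upper} to finite order $a$. An unbiased estimate of the uniform unit vector from $s$ coordinates has norm about $(n/s)^{1/a}$. Instead, we pass a sample through several rounds of best responses.

Covers have been used to compute equilibria on the simplex~\cite{ALSV,Bar}. On the Euclidean sphere, the optimization algorithms of~\cite{BH,BKS} have additive errors in terms of spectral norms, which can exceed the optimum by a power of $n$. Lemma~\ref{lem:seed} calls for an error relative to the largest payoff itself.

Throughout this section, $a,b\ge2$ are fixed integers with $D=(a-1)(b-1)\ge2$. For a nonnegative $n\times n$ matrix $A$, let
$$
\|A\|=\max_{\|x\|_{a'}\le1}\|Ax\|_b=\max_{\|x\|_{a'},\,\|y\|_{b'}\le1}y^TAx .
$$
Here $a'<b$, which is the range not covered by the convergence theorems for power iteration in~\cite{Boyd,BV}. Until Theorem~\ref{thm:cover}, we assume that $\|A\|\le1$ and that $n$ is sufficiently large. Constants may depend on $a,b$ and on the parameters $K\ge1$ and $\eps,\delta\in(0,1)$ below, but never on $n$ or $A$.

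\subsection{Decoupled Cournot adjustments}

In the game with common payoff $y^TAx$, two best responses send $x$ to a multiple of $(A^T(Ax)^{b-1})^{a-1}$. Giving each occurrence of $x$ its own argument, we obtain the multilinear map
$$
\Psi\big((f_{r,s})_{r,s}\big)=\prod_{r=1}^{a-1}A^T\Big(\prod_{s=1}^{b-1}Af_{r,s}\Big).
$$
Let $\Psi_0$ be the identity and $\Psi_{h+1}=\Psi(\Psi_h,\dots,\Psi_h)$, so that $\Psi_h$ has $D^h$ arguments. By H\"older's inequality, $\Psi_h$ maps arguments in $\mathcal{B}$ into $\mathcal{B}$.

The {\em tree of height $h$} has {\em column nodes} at depths $0,2,\dots,2h$ and {\em row nodes} at the odd depths in between. Put $d_v=a$ for column nodes and $d_v=b$ for row nodes. Every node $v$ above depth $2h$ has $d_v-1$ children. For $\lambda\in[n]^{D^h}$, let $f_\lambda=\Psi_h(e_{\lambda_1},e_{\lambda_2},\dots)$. Then $f_\lambda(i)$ is a sum over all labelings of the tree with root label $i$ and leaf labels $\lambda$. Each labeling contributes the product of the entries of $A$ along the edges.

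Guessing the leaves of a small tree is an idea from densest-subgraph algorithms~\cite{BCCFV}. The connection between tree recursions and induced matrix norms appears in~\cite{GSV}.

\subsection{Broadcasting on the tree}

\begin{definition}
A {\em $K$-core} is a distribution $\nu$ on pairs $(i,j)\in[n]^2$, with marginals $\alpha$ and $\beta$, whose nonzero values are at least $n^{-3}$ and which satisfies
\begin{equation}
\label{eq:core}
\nu(i,j)\le K\,\alpha_i^{1/a'}A_{ji}\,\beta_j^{1/b'}\qquad\text{for all }i,j.
\end{equation}
\end{definition}

A core defines a broadcast process in the sense of~\cite{EKPS}. Draw the root label $X$ from $\alpha$. Given the label $X_v$ of a node $v$, draw the labels of its children independently from the corresponding conditional distribution of $\nu$. Then every edge carries the distribution $\nu$.

Run this process on the tree of height $h+t$, and call the $D^t$ nodes at depth $2t$ {\em slots}. Let $L_\sigma$ be the vector of leaf labels below slot $\sigma$. All the $L_\sigma$ have the same distribution, which we call $\pi$. For a set $Z$ of slots, let $L_Z=(L_\sigma)_{\sigma\in Z}$ and
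$$
R_Z=\frac{\Prob(L_Z\mid X)}{\prod_{\sigma\in Z}\pi(L_\sigma)},\qquad R_\emptyset=1 .
$$
Here and below, an expression such as $\Prob(L_Z\mid X)$ denotes the probability mass function evaluated at the random outcome.

The next lemma says that, at a suitable height, the slots are not far from being independent of each other and of the root. Its first step is a pointwise form of the link between hypercontractivity and loss of information~\cite{AG}.

\begin{lemma}
\label{lem:broadcast}
There are constants $t,T$ such that, for every $K$-core, some $h\le T$ satisfies
$$
\Prob\big(R_Z\le n^{\delta|Z|}\text{ for all }Z\big)\ge1/2 .
$$
\end{lemma}
\begin{proof}
Choose $t$ with $3D^{-t}\le\delta/3$, then an integer $J$ with $4bD^t/J\le\delta/3$, and put $T=Jt$.

For random variables, write $F\lesssim G$ if $\E e^{c(F-G)}\le C$ for some constants $c,C>0$. By the inequalities of Jensen and Cauchy--Schwarz, a constant number of such relations can be added with positive constant weights. The relation implies $\E F\le\E G+O(1)$. It also implies $F\le G+O(1)$ outside an event of any prescribed constant probability.

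Fix $h$ and $Z$. For a node $v$ of depth at most $2t$, let $W_v$ consist of those $L_\sigma$ with $\sigma\in Z$ that lie in the subtree of $v$. Define
$$
\iota_v=\log\frac{\Prob(X_v\mid W_v)}{\Prob(X_v)},\qquad
\tau_v=\log\frac{\Prob(W_v)}{\prod_{u\text{ child of }v}\Prob(W_u)},
$$
the latter only for $v$ above the slots. Since $\E e^{-\tau_v}\le1$, we have $0\lesssim\tau_v$ and $\E\tau_v\ge0$. The sum $\tau(Z)=\sum_v\tau_v$ telescopes, which gives
$$
\tau(Z)=\log\frac{\Prob(L_Z)}{\prod_{\sigma\in Z}\pi(L_\sigma)},\qquad
\log R_Z=\iota_{\mathrm{root}}+\tau(Z).
$$

Let $u$ be a child of $v$, and put $\iota'_u=\log(\Prob(X_v\mid W_u)/\Prob(X_v))$. We claim that
\begin{equation}
\label{eq:edge}
(1-1/d_v)\,\iota'_u\lesssim\iota_u/d_u .
\end{equation}
Suppose that $u$ is a column node; the other case is symmetric. Given $W_u$, write the distributions of $X_u$ and $X_v$ as $\alpha_ig_i$ and $\beta_jg'_j$. By the Markov property, their joint distribution is $\nu(i,j)g_i$. Thus \eqref{eq:core} gives
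$$
\E\big[e^{\iota'_u/b'-\iota_u/a}\mid W_u\big]
=\sum_{i,j}\nu(i,j)\,g_i^{1/a'}(g'_j)^{1/b'}
\le K\sum_{i,j}(\alpha_ig_i)^{1/a'}A_{ji}(\beta_jg'_j)^{1/b'}\le K,
$$
which proves the claim.

The subtrees of the children of $v$ are independent given $X_v$, so $\iota_v+\tau_v=\sum_u\iota'_u$. By \eqref{eq:edge},
$$
\frac{\iota_v+\tau_v}{d_v}\lesssim\frac1{d_v-1}\sum_{u\text{ child of }v}\frac{\iota_u}{d_u}.
$$
Let $n_v$ be the number of nodes at the depth of $v$. Multiply by $a/n_v$ and sum over all $v$ above the slots. The intermediate terms $\iota_v$ cancel, leaving
\begin{equation}
\label{eq:tree}
\iota_{\mathrm{root}}+\sum_v\frac{a\,\tau_v}{n_vd_v}\lesssim D^{-t}\sum_{\sigma\in Z}\iota_\sigma .
\end{equation}

We use \eqref{eq:tree} twice. First, $\iota_\sigma\le3\log n$ always holds, and $0\lesssim\tau_v$. Hence, for every $Z$,
\begin{equation}
\label{eq:root}
\iota_{\mathrm{root}}\lesssim3|Z|D^{-t}\log n\le\tfrac{\delta}{3}|Z|\log n .
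\end{equation}

Second, take $Z$ to be the set of all slots, and write $\tau$ for the corresponding $\tau(Z)$. Let $I_h\in[0,\log n]$ be the mutual information between the root and the leaves in the tree of height $h$. Since $a/(n_vd_v)\ge1/(bD^t)$, taking expectations in \eqref{eq:tree} gives
$$
\E\tau\le bD^t(I_h-I_{h+t})+O(1).
$$
Choose $h\in\{0,t,\dots,(J-1)t\}$ with $I_h-I_{h+t}\le(\log n)/J$. Because $\E e^{-\tau}\le1$, the positive part of $\tau$ has expectation at most $\E\tau+1$. By Markov's inequality, $\tau\le\frac\delta3\log n+O(1)$ with probability at least $3/4$.

Finally, for every $Z$,
$$
\E e^{\tau(Z)-\tau}\le\sum_{(\lambda_\sigma)}\Prob(L_Z=\lambda_Z)\prod_{\sigma\notin Z}\pi(\lambda_\sigma)=1,
$$
so $\tau(Z)\lesssim\tau$. Apply this and \eqref{eq:root} to all $2^{D^t}$ sets $Z$, with total failure probability $1/4$. With probability at least $1/2$, every nonempty $Z$ has $\log R_Z\le\frac{2\delta}3|Z|\log n+O(1)\le\delta|Z|\log n$.
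\end{proof}

\subsection{Envelopes}

We now fill each slot with $n^\delta$ independent samples. The resulting vector has a short description, and it dominates a constant part of the core. The expansion over subsets in the proof is the usual soft-covering calculation (see~\cite{Cuff}).

\begin{lemma}
\label{lem:catch}
In time $\exp(O(n^\delta\log n))$ one can compute a list $\mathcal{G}$ of nonnegative vectors with $\|g\|_{a'}=O(1)$ and the following property. For a constant $c>0$ and every $K$-core, some $g\in\mathcal{G}$ satisfies $\alpha(\{i:g_i\ge\alpha_i^{1/a'}\})\ge c$.
\end{lemma}
\begin{proof}
Let $t,T$ be as in Lemma~\ref{lem:broadcast}, and let $N=\lceil n^\delta\rceil$. A {\em pooled vector} is a vector
$$
f=\Psi_t\big((z_\sigma)_\sigma\big),\qquad z_\sigma=\frac1N\sum_{k=1}^N\omega_{\sigma k}\,f_{\lambda_{\sigma k}},
$$
where $h\le T$, each $\lambda_{\sigma k}$ lies in $[n]^{D^h}$, and each $\omega_{\sigma k}$ is a power of two in $[n^{-C},n^C]$, for a large constant $C$. There are $\exp(O(N\log n))$ pooled vectors, and they depend only on $A$.

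Fix a core, take $h$ from Lemma~\ref{lem:broadcast}, and put $\xi=\alpha^{1/a'}$ and $\xi^\lambda=\prod_\ell\xi_{\lambda_\ell}$. Draw all $\lambda_{\sigma k}$ independently from $\pi$. For a sample $\lambda$, let its weight be the least power of two that is at least $\xi^\lambda/\pi(\lambda)$. This lies in the permitted range, because the nonzero values of $\nu$ are at least $n^{-3}$. We have $\E z_\sigma\le2\Psi_h(\xi,\dots,\xi)$. By independence and multilinearity,
\begin{equation}
\label{eq:mean}
\|\E f\|_{a'}\le2^{D^t}.
\end{equation}

We next bound $f$ from below. The probability of a labeling of the tree of height $h+t$ with root label $i$ is
$$
\alpha_i\prod_{\text{edges}}\nu(\text{labels of the edge})\prod_{v\text{ not a leaf}}\mu_v^{-(d_v-1)},
$$
where $\mu_v$ is the marginal probability of the label of $v$. Applying \eqref{eq:core} to an edge produces a factor $\mu_v^{1-1/d_v}$ at each endpoint $v$. An inner node lies on exactly $d_v$ edges, so its factors cancel. A leaf keeps one factor of $\xi$, and the root keeps $\alpha_i^{1/a}$. Summing over the inner labels and dividing by $\alpha_i^{1/a}$ gives, for $\alpha_i>0$,
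\begin{equation}
\label{eq:dom}
\xi_i\,\Prob(\text{leaves}=\lambda\mid X=i)\le K_1\,\xi^\lambda f_\lambda(i),
\end{equation}
where the constant $K_1$ is $K$ raised to the number of edges in the tree of height $T+t$.

Let $\phi(i)$ be the average, over all choices $(k_\sigma)_\sigma\in[N]^{D^t}$, of
\begin{equation}
\label{eq:ratio}
\frac{\Prob(L_\sigma=\lambda_{\sigma k_\sigma}\text{ for all }\sigma\mid X=i)}{\prod_\sigma\pi(\lambda_{\sigma k_\sigma})}.
\end{equation}
By \eqref{eq:dom} and multilinearity, $\xi_i\phi(i)\le K_1f(i)$.

Let $X\sim\alpha$ be independent of the samples. Write $\sqrt\phi=\phi\cdot\phi^{-1/2}$ where $\phi>0$. In $\E\sqrt{\phi(X)}$, symmetry lets us replace the first factor by the term of \eqref{eq:ratio} in which every $k_\sigma=1$. That term is a likelihood ratio, so
$$
\E\sqrt{\phi(X)}=\E^*\big[\phi(X)^{-1/2}\big].
$$
Under $\E^*$, the tuple $(X,(\lambda_{\sigma1})_\sigma)$ comes from the broadcast process, and all other samples remain independent with distribution $\pi$. Group the choices by the set $Z=\{\sigma:k_\sigma=1\}$. Averaging \eqref{eq:ratio} over the other samples gives $R_Z$, and at most a fraction $N^{-|Z|}$ of the choices have a given $Z$. Therefore
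$$
\E^*\big[\phi(X)\mid X,(\lambda_{\sigma1})_\sigma\big]\le\sum_ZN^{-|Z|}R_Z .
$$
By Lemma~\ref{lem:broadcast}, the right side is at most $2^{D^t}$ with probability at least $1/2$. Jensen's inequality now gives $\E\sqrt{\phi(X)}\ge2^{-1-D^t/2}$.

The vector $f$ itself may have a large norm, so we take an independent copy $f'$ and let $g=\sqrt{ff'}$. Put $G=g_X/\xi_X$. By independence and Jensen's inequality,
$$
\E G\ge K_1^{-1}\big(\E\sqrt{\phi(X)}\big)^2\ge c_1
$$
for a constant $c_1>0$. Since $a'\le2$, \eqref{eq:mean} gives
$$
\E G^{a'}\le\E\|g\|_{a'}^{a'}=\sum_i\big(\E f(i)^{a'/2}\big)^2\le\sum_i(\E f(i))^{a'}\le4^{D^t}.
$$
By H\"older's inequality, $\Prob(G\ge c_1/2)\ge2c$ for a constant $c>0$. By Markov's inequality, $\|g\|_{a'}^{a'}\le4^{D^t}/c$ with probability at least $1-c$. Hence some outcome $g$ meets this norm bound and has $\alpha(\{i:g_i\ge c_1\xi_i/2\})\ge c$.

Let $\mathcal{G}$ consist of the vectors $(2/c_1)\sqrt{ff'}$, over all pairs of pooled vectors for which $\sqrt{ff'}$ meets the norm bound.
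\end{proof}

Repeating this step dominates all of a strategy that matters to the opponent.

\begin{lemma}
\label{lem:envelope}
In time $\exp(O(n^\delta\log n))$ one can compute a list of vectors $w$, called envelopes, with all $w_i\ge1/n$ and $\|w\|_{a'}=O(1)$, and with the following property. Every $x\in\mathcal{B}$ can be written as $x'+r$, where $0\le x'\le w$ for some envelope $w$ and $\|Ar\|_b\le\eps$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:catch} with $K=(4/\eps)^3$, and start with $r=x$. Suppose that $\|Ar\|_b>\eps$. Choose $y\ge0$ with $\|y\|_{b'}=1$ and $y^TAr>\eps$, and give the pair $(i,j)$ the weight $y_jA_{ji}r_i$.

Delete all pairs of weight below $n^{-3}$. Then repeatedly delete the pairs at an index $i$ whose remaining weight is positive but below $\frac\eps4r_i^{a'}$, or at an index $j$ whose remaining weight is positive but below $\frac\eps4y_j^{b'}$. Each of the three rules removes weight at most $\eps/4$ in total. The remaining weight therefore lies in $[\eps/4,1]$. Normalize it to a distribution $\nu$. On the supports of its marginals,
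$$
r_i\le(4/\eps)\,\alpha_i^{1/a'}\quad\text{and}\quad y_j\le(4/\eps)\,\beta_j^{1/b'},
$$
so $\nu$ is a $K$-core.

Take $g$ from Lemma~\ref{lem:catch}, and let $H=\{i:g_i\ge\alpha_i^{1/a'}>0\}$. The restriction $r_H$ of $r$ to $H$ satisfies $r_H\le(4/\eps)g$ and
$$
\|r_H\|_{a'}\ge y^TAr_H\ge\tfrac\eps4\,\alpha(H)\ge\eps c/4 .
$$
Replace $r$ by $r-r_H$ and repeat. Each round lowers $\|r\|_{a'}^{a'}$ by at least $(\eps c/4)^2$, so there are at most $(4/(\eps c))^2$ rounds. As envelopes, take all sums of at most that many vectors from $(4/\eps)\mathcal{G}$, with $1/n$ added to every coordinate.
\end{proof}

\subsection{The covering theorem}

Below a fixed envelope, few directions matter. To show this, we combine two known ideas: hypercontractivity gives mixing in $O(\log\log n)$ steps~\cite{DS}, and a small top eigenspace can be enumerated~\cite{ABS}.

\begin{lemma}
\label{lem:inside}
Given an envelope $w$, one can compute in time $\exp((\log n)^{O(1)})$ a list such that, whenever $0\le x\le w$, the vector $Ax$ is within $\ell_b$-distance $\eps$ of the list.
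\end{lemma}
\begin{proof}
Let $v=Aw$, and ignore the rows with $v_j=0$. Define measures and an operator by
$$
\mu_i=w_i^{a'}+w_i(A^Tv^{b-1})_i,\qquad\mu'_j=v_j^b,\qquad P\phi=A(w\phi)/v .
$$
The total mass $S$ of $\mu$ is $O(1)$, and $\mu_i\ge n^{-2}$. The operator $P$ is nonnegative and $P\mathbf{1}=\mathbf{1}$. The second term of $\mu$ makes it a contraction from $L^1(\mu)$ to $L^1(\mu')$. The first term makes it a contraction from $L^{a'}(\mu)$ to $L^b(\mu')$.

Put $\kappa=b/a'>1$. By Jensen's inequality, $|P\phi|^q\le P|\phi|^q$ for $q\ge1$. Hence $P$ is a contraction from $L^r$ to $L^r$ for all $r\ge1$, and from $L^r$ to $L^{\kappa r}$ for all $r\ge a'$. By duality, its adjoint $P^*$ is also a contraction from $L^r$ to $L^r$.

Choose $s=O(\log\log n)$ with $r=2\kappa^s\ge\log n$, and let $Q=P^*P$. Then
$$
\|Q^s\phi\|_\infty\le n^{2/r}\|Q^s\phi\|_{L^r(\mu)}\le e^2\|\phi\|_{L^2(\mu)} .
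$$
For an orthonormal eigenbasis $\phi_k$ of $Q$ with eigenvalues $\lambda_k$, this says that $\sum_k\lambda_k^{2s}\phi_k(i)^2\le e^4$ for all $i$. Integrating gives $\sum_k\lambda_k^{2s}\le e^4S$. For a constant $\theta>0$, the span $F$ of the eigenvectors with $\lambda_k\ge\theta^2$ therefore has dimension at most $e^4S\theta^{-4s}=(\log n)^{O(1)}$.

Enumerate a $\theta\sqrt S$-net of the ball of radius $\sqrt S$ in $F$. Given $x$, let $\phi=x/w\in[0,1]^n$, and let $\psi$ be the net point nearest to the projection of $\phi$ on $F$. Then $\|P\phi-P\psi\|_{L^2(\mu')}\le2\theta\sqrt S$. Clip the entries of $P\psi$ to $[0,1]$, obtaining $\chi$. Since $P\phi$ has entries in $[0,1]$ and $b\ge2$,
$$
\|Ax-v\chi\|_b^b=\|P\phi-\chi\|_{L^b(\mu')}^b\le\|P\phi-\chi\|_{L^2(\mu')}^2\le4\theta^2S .
$$
For small enough $\theta$ this is at most $\eps^b$. We output the vectors $v\chi$.
\end{proof}

\begin{theorem}
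\label{thm:cover}
Fix integers $a,b\ge2$, not both equal to $2$, and fix $\eps,\delta>0$. Given any nonnegative $n\times n$ matrix $A$, one can compute in time $\exp(O(n^\delta))$ a list $\mathcal{L}$ such that every $x\ge0$ with $\|x\|_{a'}\le1$ satisfies $\|Ax-v\|_b\le\eps\|A\|$ for some $v\in\mathcal{L}$.
\end{theorem}
\begin{proof}
For bounded $n$, a grid suffices. If $1/2\le\|A\|\le1$, apply Lemma~\ref{lem:envelope}, and then Lemma~\ref{lem:inside} to each envelope, with $\eps/4$ and $\delta/2$ in place of $\eps$ and $\delta$. In general, $\|A\|$ lies between the largest entry of $A$ and $n^2$ times that entry. Try the $O(\log n)$ corresponding rescalings by powers of two, stop any run that exceeds the time bound, and return the union of the lists after scaling back.
\end{proof}

The theorem fails for $a=b=2$, as the identity matrix shows. It also fails for signed matrices, already when $a=2$, because $\ell_b^n$ has nearly Euclidean subspaces of dimension $\Omega(n^{2/b})$~\cite{FLM}.

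\section{Solving two-player sphere games}

Once the payoff vectors are guessed, the equilibrium conditions become convex. We state this in a form that also serves for several players. Norms of matrices are as in Section~\ref{sec:cover}.

\begin{lemma}
\label{lem:solve}
Fix $m\ge2$, integers $a,b\ge2$ not both equal to $2$, and $\eps,\delta\in(0,1)$. Consider an $m$-player nonnegative sphere game of order $a$. Suppose that we are given nonnegative $n\times n$ matrices $M_k$ and polynomial-time computable multilinear maps $\Gamma_k$ such that, for all $x$ and $(v_l)$,
$$
g_k(x)=\Gamma_k\big((M_kx_l)_{l\ne k}\big),\qquad
\big\|\Gamma_k\big((v_l)_{l\ne k}\big)\big\|_a\le U_k\prod_{l\ne k}\frac{\|v_l\|_b}{\|M_k\|}.
$$
Then a multiplicative $\eps$-NE can be found in time $\exp(O(n^\delta))$.
\end{lemma}
\begin{proof}
Put $\gamma=\eps/4$ and $\theta=(\gamma/m)^{m-1}$. Choose $\eta>0$ with $(1+4\eta)^{m-1}-1\le\gamma\theta/4$. Compute the list $\mathcal{L}_k$ of Theorem~\ref{thm:cover} for each $M_k$, with accuracy $\eta$. Guess numbers $N_k\in[\|M_k\|,2\|M_k\|]$, and vectors $v_{kl}\in\mathcal{L}_k$ for all $l\ne k$. There are $\exp(O(n^\delta))$ guesses. For each, let $\tilde g_k=\Gamma_k((v_{kl})_{l\ne k})$ and consider the convex system
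$$
x\in\mathcal{B}^m,\qquad
\|M_kx_l-v_{kl}\|_b\le\eta N_k\quad(l\ne k),\qquad
\langle x_k,\tilde g_k\rangle\ge(1-2\gamma)\|\tilde g_k\|_a .
$$
If it is feasible, we can find in polynomial time a solution of the {\em relaxed system}, which has $2\eta$ and $1-3\gamma$ in place of $\eta$ and $1-2\gamma$. By multilinearity, every $x\in\mathcal{B}^m$ that meets the relaxed distance constraints satisfies
$$
\|g_k(x)-\tilde g_k\|_a\le\Delta_k:=\gamma\theta U_k/4 .
$$

Let $x^*$ be the profile of Lemma~\ref{lem:seed}, and consider a guess with $\|M_kx^*_l-v_{kl}\|_b\le\eta\|M_k\|$. Then $\|\tilde g_k\|_a\ge\theta U_k/2$, so $\Delta_k\le\frac\gamma2\|\tilde g_k\|_a$. The system is feasible, because
$$
\langle x_k^*,\tilde g_k\rangle\ge(1-\gamma)\|\tilde g_k\|_a-2\Delta_k\ge(1-2\gamma)\|\tilde g_k\|_a .
$$
For this guess, every solution $x$ of the relaxed system satisfies
$$
u_k(x)\ge(1-\tfrac72\gamma)\|\tilde g_k\|_a\ge(1-4\gamma)(1+\tfrac\gamma2)\|\tilde g_k\|_a\ge(1-\eps)\|g_k(x)\|_a .
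$$
In particular $u_k(x)>0$, so no $x_k$ is zero. Scaling every $x_k$ up to the unit sphere preserves the inequality $u_k(x)\ge(1-\eps)\|g_k(x)\|_a$. The algorithm tests each profile obtained in this way and returns one that passes.
\end{proof}

\begin{theorem}
\label{thm:two}
Fix an integer $a\ge3$ and $\eps,\delta\in(0,1)$. A multiplicative $\eps$-NE of any two-player nonnegative sphere game of order $a$ can be found in time $\exp(O(n^\delta))$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:solve} with $b=a$, $M_1=A$, $M_2=B$, and both $\Gamma_k$ equal to the identity. Here $U_k=\|M_k\|$.
\end{proof}

\section{Multiplayer unit-sphere games}

For PUSGs with more than two players, Tang and Zhang~\cite{TZ} give algorithms in two cases. In one, an even number of players share a single symmetric tensor. In the other, the tensors are Markov and satisfy a contraction condition. The following class allows different tensors for different players and needs no contraction.

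\begin{definition}
An $m$-player nonnegative sphere game of order $2$ is {\em completely positive} if
$$
u_k(x)=\sum_j\prod_{l=1}^m(M_kx_l)_j
$$
for nonnegative matrices $M_1,\dots,M_m$. It is given {\em in factored form} if these matrices are the input. We then let $n$ be their largest dimension.
\end{definition}

Example~\ref{ex:2} is such a game. If agency $k$ values site $j$ at $w_{kj}$, then $(M_k)_{ji}=w_{kj}^{1/3}c_{ji}$.

\begin{theorem}
\label{thm:multi}
Fix $m\ge3$ and $\eps,\delta\in(0,1)$. A multiplicative $\eps$-NE of any completely positive $m$-player game given in factored form can be found in time $\exp(O(n^\delta))$.
\end{theorem}
\begin{proof}
Pad the matrices with zeros to make them $n\times n$. Apply Lemma~\ref{lem:solve} with $a=2$, $b=m$ and $\Gamma_k((v_l))=M_k^T\prod_{l\ne k}v_l$. By H\"older's inequality, $U_k\le\|M_k\|^m$. Equality is attained when all players choose a nonnegative unit vector maximizing $\|M_kx\|_m$. Again by H\"older's inequality,
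$$
\|\Gamma_k((v_l))\|_2\le\|M_k\|\prod_{l\ne k}\|v_l\|_m=U_k\prod_{l\ne k}\frac{\|v_l\|_m}{\|M_k\|},
$$
as required. The equilibrium constructed in that lemma gives every player positive utility. We may therefore discard any weight on the added actions and renormalize.
\end{proof}

We have not treated non-integer orders, or multiplayer PUSGs with arbitrary positive tensors. Integrality is used to build the tree and to obtain the cancellation in \eqref{eq:dom}. For arbitrary tensors, a small cover of payoff vectors need not exist: the form $(x_3)_1\langle x_1,x_2\rangle$ and its small positive perturbations have none. We also do not know whether the running times in Theorems~\ref{thm:two} and~\ref{thm:multi} can be made quasi-polynomial.

\begin{thebibliography}{99}
\small
\bibitem{AG} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. {\em Ann. Probab.}, 1976.
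\bibitem{ALSV} N.~Alon, T.~Lee, A.~Shraibman and S.~Vempala. The approximate rank of a matrix and its algorithmic applications. {\em STOC}, 2013.
\bibitem{Alt} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. {\em Linear Algebra Appl.}, 1994.
\bibitem{ABS} S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms for unique games and related problems. {\em J. ACM}, 2015.
\bibitem{BPR} Y.~Babichenko, C.~Papadimitriou and A.~Rubinstein. Can almost everybody be almost happy? {\em ITCS}, 2016. arXiv:1504.02411.
\bibitem{BKS} B.~Barak, J.~Kelner and D.~Steurer. Rounding sum-of-squares relaxations. {\em STOC}, 2014.
\bibitem{Bar} S.~Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. {\em STOC}, 2015.
\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. {\em STOC}, 2010.
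\bibitem{BV} A.~Bhaskara and A.~Vijayaraghavan. Approximating matrix $p$-norms. {\em SODA}, 2011.
\bibitem{Boyd} D.~W.~Boyd. The power method for $\ell^p$ norms. {\em Linear Algebra Appl.}, 1974.
\bibitem{BH} F.~Brand\~ao and A.~Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.
\bibitem{BGR} P.~Briest, P.~Goldberg and H.~R\"oglin. Approximate equilibria in games with few players. arXiv:0804.4524.
\bibitem{Cuff} P.~Cuff. Distributed channel synthesis. {\em IEEE Trans. Inform. Theory}, 2013.
\bibitem{Das} C.~Daskalakis. On the complexity of approximating a Nash equilibrium. {\em ACM Trans. Algorithms}, 2013.
\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: tight inapproximability for PPAD. arXiv:2209.15149.
\bibitem{DS} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. {\em Ann. Appl. Probab.}, 1996.
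\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~Schulman. Broadcasting on trees and the Ising model. {\em Ann. Appl. Probab.}, 2000.
\bibitem{FNS} T.~Feder, H.~Nazerzadeh and A.~Saberi. Approximating Nash equilibria using small-support strategies. {\em EC}, 2007.
\bibitem{FLM} T.~Figiel, J.~Lindenstrauss and V.~Milman. The dimension of almost spherical sections of convex bodies. {\em Acta Math.}, 1977.
\bibitem{GSV} A.~Galanis, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. {\em J. ACM}, 2015.
\bibitem{KY} P.~Klein and N.~Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. {\em SIAM J. Comput.}, 2015.
\bibitem{LMM} R.~Lipton, E.~Markakis and A.~Mehta. Playing large games using simple strategies. {\em EC}, 2003.
\bibitem{OD} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
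\bibitem{Rub16} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. {\em FOCS}, 2016.
\bibitem{Rub18} A.~Rubinstein. Inapproximability of Nash equilibrium. {\em SIAM J. Comput.}, 2018.
\bibitem{Sel} R.~Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. {\em Int. J. Game Theory}, 1975.
\bibitem{TZ} P.~Tang and H.~Zhang. Unit-sphere games. arXiv preprint, September 2015.
\end{thebibliography}

\end{document}
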